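# THE STRENGTH OF CONDITIONAL DEPENDENCE IN PERFECT GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

Geiger and Pearl proved that every undirected graph has a strictly positive probability model whose conditional independencies are exactly the separations of the graph. This article determines how strong the dependencies of such a model can be made. For graphs with $n$ nodes and degrees at most $\Delta\ge3$, and variables with $k$ values, we show that: (1) if $k>2^{\Delta-1}$, every graph has such a model in which each dependence carries at least $\log k/(400\Delta n^2)$ bits, (2) this bound is optimal up to an absolute constant, (3) if $k=2^{\Delta-1}$, an inverse polynomial bound is still attainable and (4) if $k<2^{\Delta-1}$, there are graphs on which every model leaves some dependence exponentially weak.

*Key words and phrases.* Conditional independence, Markov networks, perfect models, strong faithfulness, mutual information.

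**1. Introduction.** A graph over a set of variables can be read as making two kinds of claims: separated variables are conditionally independent, and all others are conditionally dependent. Geiger and Pearl [(1993), Theorem 11] proved that these claims can always be met by a single strictly positive model, called *perfect* or *faithful*. They conjectured that the domain sizes can be prescribed as well. This is now known [Peña (2009); see Meek (1995) for directed graphs]. Perfect models can also be chosen Gaussian [Lněnička and Matúš (2007)] or totally positive [Fallat et al. (2017)].

These theorems assert only that the dependencies are nonzero. In the construction of Geiger and Pearl, for example, the two ends of a chain share an exponentially small amount of information. Uniform statistical guarantees call for a lower bound on the dependencies, an assumption known as *strong faithfulness* [Zhang and Spirtes (2003)]. Earlier work estimates the proportion of parameters that violate such a bound [Uhler, Raskutti, Bühlmann and Yu (2013) and Klimova, Uhler and Rudas (2015)], or bounds the dependence between a node and a neighbor [Bresler (2015) and Hamilton, Koehler and Moitra (2017)].

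We ask for the largest lower bound that one model can achieve for all pairs of nodes and all conditioning sets at once. The answer has a sharp threshold. An inverse polynomial bound is achievable on all graphs with degrees at most $\Delta$ if and only if the variables may take at least $2^{\Delta-1}$ values. For degree three, four values suffice and three do not. Thus the domain sizes, which have no bearing on the existence of perfect models, decide their strength. To our knowledge, neither the polynomial bound nor the threshold was previously known.

Section 2 defines the strength of a model. Section 3 constructs strong perfect models above the threshold, and Section 4 shows that their strength is of the best possible order. Section 5 gives constructions at the threshold and below it. Section 6 proves that exponential weakness is unavoidable below the threshold. Section 7 collects the bounds in one theorem.

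**2. Preliminaries.** Let $G=(U,E)$ be a simple undirected graph with $n\ge2$ nodes. A *probability model* $P$ assigns a finite domain to each node and a joint distribution to these domains. We use the same letter for a node and its variable. Entropy $H$, conditional mutual information $\mathrm{MI}(X,Y|Z)$ and relative entropy $\mathrm{KL}$ are measured in bits, and $\log$ has base 2. Their standard properties can be found in Cover and Thomas (2006).

DEFINITION. For disjoint $X,Y,Z\subseteq U$, the set $Z$ *separates* $X$ from $Y$ if it meets every path from $X$ to $Y$. We call $P$ a *model of* $G$ if $\mathrm{MI}(X,Y|Z)=0$ whenever $Z$ separates $X$ from $Y$. It is *perfect* if the converse also holds.

A distribution proportional to a product of nonnegative functions of single nodes and of adjacent pairs is a model of $G$ [Lauritzen (1996)].

DEFINITION. The *strength* of a model of $G$ is the minimum of $\mathrm{MI}(x,y|Z)$ over all distinct nodes $x,y$ and all $Z\subseteq U\setminus\{x,y\}$ that do not separate them. It is $\infty$ if $G$ has no edges.

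If $Z$ does not separate $X$ from $Y$, then it does not separate some $x\in X$ from some $y\in Y$, and $\mathrm{MI}(X,Y|Z)\ge\mathrm{MI}(x,y|Z)$. So the strength bounds every dependence asserted by $G$, and a model of $G$ is perfect exactly when its strength is positive. [Strong faithfulness is also expressed through information in Mazaheri, Zhang and Uhler (2025).]

The first operation below is the direct product of Geiger and Pearl (1993), which extends that of Fagin (1982).

PROPOSITION 1. *Let $P$ be a strictly positive model of $G$ with strength $\lambda$ and domain sizes $k_u$. Then $G$ has a strictly positive model* (a) *with strength $r\lambda$ and domain sizes $k_u^r$, for every integer $r\ge1$, and* (b) *with strength $\lambda$ and any prescribed domain sizes $k'_u\ge k_u$.*

PROOF. For (a), take $r$ independent copies of $P$. This multiplies every entropy by $r$. For (b), map a set of $k'_u$ values onto the domain of $u$. Replace the value of $u$ by a uniformly chosen preimage, independently for different nodes. The entropy of each $X\subseteq U$ increases by $\sum_{u\in X}c_u$ for some constants $c_u$, and these cancel in every $\mathrm{MI}(X,Y|Z)$. $\square$

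We also use a second measure of dependence,
$$T(x,y|Z)=\sum_{x,y,z}\bigl|P(x,y,z)-P(x,z)P(y,z)/P(z)\bigr|,$$
where the sum is over all values with $P(z)>0$.

PROPOSITION 2. *If $x$ and $y$ have at most $k$ values, then*
$$\tfrac12T(x,y|Z)^2\le\mathrm{MI}(x,y|Z)\le(k/\ln2)\sqrt{T(x,y|Z)}.$$

PROOF. The first inequality follows from Pinsker's inequality. For the second, fix $z$, and write $p=P(x,y|z)$ and $q=P(x|z)P(y|z)$. Since $p^2\le q$ and $\ln(1+t)\le\sqrt t$,
$$\sum p\ln\frac pq\le\sum_{p>q}p\sqrt{\frac{p-q}{q}}\le\sum_{p>q}\sqrt{p-q}\le k\Bigl(\sum|p-q|\Bigr)^{1/2}.$$
Now average over $z$ and use the concavity of the square root. $\square$

**3. Strong perfect models.** Geiger and Pearl build one model for each path and then multiply the models. We build a single model in which every path can carry a bit. Bits are placed on the edges, subject to an even sum at each node, and a few random nodes are excused from this constraint.

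Parity constraints of this kind occur in the Benaloh–Rudich secret sharing scheme for graph connectivity [see Beimel (2011)] and, with a penalty for violations, in the subgraphs world of Jerrum and Sinclair (1993). Here the excused nodes are made visible, and the dependence is read from them.

DEFINITION. A pair $(\sigma,D)$ with $\sigma\in\{0,1\}^E$ and $D\subseteq U$ is *admissible* if, for every $u\notin D$, the bits on the edges at $u$ have an even sum. Draw an admissible pair with probability proportional to $(2n)^{-|D|}$. In the *parity model*, the value of $u$ is a special symbol $*$ if $u\in D$, and is the vector of bits on the edges at $u$ otherwise.

A node of degree $d\ge1$ has $2^{d-1}+1$ values, and an isolated node has two. Summing over $\sigma$ shows that the probability of a combination of values is proportional to
$$(2n)^{-|D|}\prod_{uv\in E}\psi_{uv}.\tag{1}$$
Here $\psi_{uv}=2$ if both $u$ and $v$ equal $*$, and $\psi_{uv}=1$ if exactly one does. If neither does, $\psi_{uv}$ is 1 or 0 according as they agree or disagree on the bit of $uv$. Hence the parity model is a model of $G$.

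Call a value $z$ of $Z$ *regular* if $P(Z=z,\,D=\emptyset)>0$.

LEMMA 3. *Let $K$ be a connected component of $G-Z$, and let $z$ be regular. Then, for $A\subseteq K$,*
$$P(D\cap K=A\mid Z=z)=\frac{n^{-|A|}+\mathbf 1[A=\emptyset]}{(1+1/n)^{|K|}+1}.\tag{2}$$

PROOF. The value $z$ contains no $*$, so it fixes the bits on all edges that meet $Z$. The remaining constraints and weights factor over the components of $G-Z$. Since $z$ is regular, adding the parity constraints over $K$ shows that the bits between $K$ and $Z$ have an even sum.

Let $K$ have $l$ edges. When $D\cap K=A$, their bits must solve one linear equation modulo 2 for each node of $K\setminus A$. Because $K$ is connected, the only linear dependence modulo 2 among the rows of its incidence matrix is that all the rows add to zero. So there are $2^{l-|K|+|A|}$ solutions if $A\ne\emptyset$. If $A=\emptyset$, the equations are consistent by the preceding paragraph and have $2^{l-|K|+1}$ solutions. Multiplying by $(2n)^{-|A|}$ and normalizing gives (2). $\square$

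THEOREM 4. *Let $G$ be any graph with $n$ nodes, and let integers $k_u\ge2$ satisfy $k_u>2^{\deg(u)-1}$. Then $G$ has a strictly positive perfect model with domain sizes $k_u$ and strength greater than $1/(200n^2)$.*

PROOF. Consider the parity model. Let $x$ and $y$ lie in the same component $K$ of $G-Z$, and let $z$ be regular. Put
$$p=\frac1{n+1},\qquad q=\frac{(1+1/n)^{|K|}}{(1+1/n)^{|K|}+1}\in\Bigl[\frac12,\frac e{e+1}\Bigr].$$
By (2), given $z$, the set $D\cap K$ is a mixture. With probability $q$ it contains each node of $K$ independently with probability $p$, and otherwise it is empty. Thus $x=y=*$ has conditional probability $qp^2$, while the product of the two marginal probabilities is $q^2p^2$.

In nats, the relative entropy of a distribution $(a_i)$ from a distribution $(b_i)$ is the sum of the nonnegative terms $a_i\ln(a_i/b_i)-a_i+b_i$. Keeping only the term for $x=y=*$, we find that the mutual information of $x$ and $y$ given $Z=z$ is at least
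$$qp^2\bigl(\ln(1/q)-1+q\bigr)\ge0.022\,p^2\ \text{ nats}.$$
Here we used that $\ln(1/q)-1+q$ decreases on $(0,1)$ and exceeds $0.044$ at $q=e/(e+1)$.

The components of $G$ are independent, so Lemma 3 with $Z=\emptyset$ gives
$$P(D=\emptyset)=\prod_{K'}\frac2{(1+1/n)^{|K'|}+1}\ge(1+1/n)^{-n}\ge\frac1e,$$
where $K'$ runs over these components. The value of $Z$ is therefore regular with probability at least $1/e$. As $n+1\le3n/2$,
$$\mathrm{MI}(x,y|Z)\ge\frac{0.022}{e\,(\ln2)(n+1)^2}>\frac1{200n^2}.\tag{3}$$

Now replace the value 0 of each $\psi_{uv}$ in (1) by $\varepsilon>0$. The result is a strictly positive model of $G$. By continuity, the finitely many strict inequalities (3) persist when $\varepsilon$ is small. Proposition 1(b) adjusts the domain sizes. $\square$

COROLLARY 5. *If the degrees of $G$ are at most $\Delta$, where $\Delta\ge1$, and $k>2^{\Delta-1}$, then $G$ has a strictly positive perfect model with $k$ values per node and strength at least $\log k/(400\Delta n^2)$.*

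PROOF. Apply Proposition 1 to Theorem 4 with $r=\lfloor\log k/\log(2^{\Delta-1}+1)\rfloor$. Since $r\ge1$ and $2^{\Delta-1}+1\le2^\Delta$, we have $r\ge\log k/(2\Delta)$. $\square$

**4. Optimality.** Next we show that Corollary 5 has the right dependence on all three of $n$, $\Delta$ and $k$. The reason is that many separate dependencies can be forced through the same two nodes. The first step of the proof is the familiar decomposition of information along a chain [Kawabata and Yeung (1992)].

THEOREM 6. *Let $3\le\Delta<n$. There is a graph with $n$ nodes and degrees at most $\Delta$ such that, for every $k$, each of its models with at most $k$ values per node has strength at most $250\log k/(\Delta n^2)$.*

PROOF. Let $L=\lfloor n/3\rfloor\ge n/5$ and $w=\min(\Delta-1,L)\ge\Delta/5$. Take two paths $A=(a_1,\dots,a_L)$ and $B=(b_1,\dots,b_L)$, and a set $C=\{c_1,\dots,c_w\}$ of nodes, each joined to $a_1$ and $b_1$. The remaining nodes are isolated.

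Consider a model of strength $\lambda$, and write $C_{-l}=C\setminus\{c_l\}$. By the chain rule,
$$\mathrm{MI}(A,B|C_{-l})=\sum_{i,j}\mathrm{MI}(a_i,b_j\mid a_{>i},b_{>j},C_{-l})\ge L^2\lambda,$$
since in each term the path through $c_l$ avoids the conditioning set. On the other hand, $C$ separates $A$ from $B$, and $\{a_1,b_1\}$ separates $c_l$ from all other nodes. Hence
$$\begin{aligned}\mathrm{MI}(A,B|C_{-l})&\le\mathrm{MI}(A,c_l|C_{-l})\le\mathrm{MI}(A\cup B,c_l|C_{-l})\\&=H(c_l|C_{-l})-H(c_l|a_1,b_1)\le\mathrm{MI}(\{a_1,b_1\},c_l\mid c_{<l}).\end{aligned}$$
Summing over $l$ gives $wL^2\lambda\le H(a_1,b_1)\le2\log k$. $\square$

For example, suppose that every dependence is to carry one full bit. Then $200\Delta n^2$ bits per variable suffice for every graph, by Theorem 4 and Proposition 1(a), and $\Delta n^2/250$ bits are necessary for some graph.

**5. Smaller domains.** With only $2^{\Delta-1}$ values there is no room for the symbol $*$. We detect dependence through covariances instead, and must prevent their terms from cancelling. The next lemma does so by the duplication argument of Ginibre (1970).

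Let the domain of each node be a group of $\pm1$ vectors under coordinatewise multiplication, and let $\Gamma$ be the product of these groups. A *character* is a product of coordinates. The sum of a character over $\Gamma$ is either $0$ or $|\Gamma|$.

LEMMA 7. *Let $P(s)$, $s\in\Gamma$, be proportional to $\exp\sum_j\theta_j\chi_j(s)$, where the $\chi_j$ are characters and $\theta_j\ge0$. Let $\alpha$ and $\beta$ be characters depending only on $x$ and only on $y$, respectively, such that $\alpha\beta=\prod_{j\in S}\chi_j$ on $\Gamma$ for a set $S$ of indices. Let $\mathcal T$ be a set of elements $t\in\Gamma$ that equal the identity on $Z$ and satisfy $\alpha(t)=\beta(t)=-1$ and $\chi_j(t)=1$ for all $j\in S$. Then*
$$T(x,y|Z)\cdot\max_zP(z)\ge2\prod_{j\in S}\tanh(2\theta_j)\sum_{t\in\mathcal T}\sum_{s\in\Gamma}P(s)P(st).\tag{4}$$

PROOF. The left side of (4) is at least $\sum_zP(z)^2\operatorname{Cov}(\alpha,\beta|z)$, which equals
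$$\frac12\sum_{s,s'}P(s)P(s')\bigl(\alpha(s)-\alpha(s')\bigr)\bigl(\beta(s)-\beta(s')\bigr)=2\sum_t\sum_s\alpha(s)\beta(s)P(s)P(st).$$
The first sum is over pairs that agree on $Z$. In the second we put $s'=st$, so $t$ ranges over the elements that equal the identity on $Z$ and have $\alpha(t)=\beta(t)=-1$.

Let $\tau_j=\tanh(2\theta_j)$. As a function of $s$, the product $P(s)P(st)$ is a positive multiple of
$$\prod_{j:\,\chi_j(t)=1}\bigl(1+\tau_j\chi_j(s)\bigr).$$
This is a nonnegative combination of characters, so every $t$ contributes a nonnegative amount. For $t\in\mathcal T$, apply the identity
$$\chi_j(1+\tau_j\chi_j)=\tau_j(1+\tau_j\chi_j)+(1-\tau_j^2)\chi_j$$
to each $j\in S$. It shows that $\bigl(\alpha(s)\beta(s)-\prod_{j\in S}\tau_j\bigr)P(s)P(st)$ is also a nonnegative combination of characters. Summing over $s$ proves (4). $\square$

THEOREM 8. *If the degrees of $G$ are at most $\Delta$, where $\Delta\ge2$, then $G$ has a strictly positive perfect model with $2^{\Delta-1}$ values per node and strength at least $(7\Delta n)^{-8}$.*

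PROOF. Give each node one *port* for each of its edges, and add unpaired ports where needed to bring its total up to two. The number $l$ of ports satisfies $4\le l\le\Delta n$. The value of a node is an assignment of signs $s_p$ to its ports with product 1, so there are at most $2^{\Delta-1}$ values.

A *link* $f$ is either the pair of ports of an edge or a single unpaired port. Put $s_f=\prod_{p\in f}s_p$, and call $f$ *broken* if $s_f=-1$. Note that $\prod_fs_f=1$ on $\Gamma$. Define $P=W/C$, where $C$ is the normalizing constant and
$$W(s)=l^{-\#\{\text{broken links}\}}\exp\Bigl(\frac1l\sum_ps_p\Bigr).$$
This is a strictly positive model of $G$. It has the form required in Lemma 7, with coefficient $\frac12\ln l$ for each $s_f$ and $1/l$ for each $s_p$.

Suppose that $Z$ does not separate $x$ from $y$. Let $F$ be the subgroup of $\Gamma$ with no broken links, and let $F_Z$ consist of its elements that equal the identity on $Z$. At most $|F|$ elements of $\Gamma$ have a given set of broken links, and at most $|F_Z|$ of them also have a given value on $Z$. The exponential factor in $W$ lies in $[1/e,e]$, and $(1+1/l)^l\le e$. Therefore
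$$C\le e^2|F|,\qquad\max_zP(z)\le e^2|F_Z|/C.\tag{5}$$

Take a shortest path from $x$ to $y$ in $G-Z$. Choose ports $p$ of $x$ and $q$ of $y$ that do not belong to its edges. They lie in different links, since an edge $xy$ would itself be the path. Let $t^0\in\Gamma$ equal $-1$ exactly on $p$, $q$ and the ports of the path's edges, and let
$$\mathcal T=\{t^0g:\ g\in F_Z,\ g_p=g_q=1\}.$$
Then $|\mathcal T|\ge|F_Z|/4$. Each $t\in\mathcal T$ has $t_p=t_q=-1$ and breaks exactly the links of $p$ and $q$. In particular, $t$ equals 1 on the ports paired with $p$ and $q$, if these exist.

Take $\alpha=s_p$ and $\beta=s_q$. Let $S$ index the characters $s_f$ of all the other links, together with the signs of the ports paired with $p$ and $q$. Because $\prod_fs_f=1$, the hypotheses of Lemma 7 hold. Moreover,
$$\prod_{j\in S}\tanh(2\theta_j)\ge\tanh^2(2/l)\Bigl(\frac{l^2-1}{l^2+1}\Bigr)^l\ge\frac1{l^2}\Bigl(1-\frac2l\Bigr)\ge\frac1{2l^2}.$$
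For $t\in\mathcal T$, the terms with $s\in F$ give $\sum_sP(s)P(st)\ge|F|/(e^2l^2C^2)$. Substituting these bounds and (5) into (4) yields $T(x,y|Z)\ge1/(4e^6l^4)$. By Proposition 2,
$$\mathrm{MI}(x,y|Z)\ge1/(32e^{12}l^8)\ge(7l)^{-8}.$$
Proposition 1(b) completes the proof. $\square$

The same lemma gives an exponentially small bound for binary variables. That the model used here is perfect already follows from Fallat et al. (2017).

PROPOSITION 9. *If the degrees of $G$ are at most $\Delta$, where $\Delta\ge2$, then $G$ has a strictly positive binary model with strength at least $(6\Delta)^{-2n}$.*

PROOF. Let $P(s)$ be proportional to $\exp(\Delta^{-1}\sum_{uv\in E}s_us_v)$ on $\{\pm1\}^U$. Since $|E|\le\Delta n/2$, every $s$ has probability at least $(2e)^{-n}$. Given a path from $x$ to $y$ that avoids $Z$, let $S$ be its set of edges. Let $\mathcal T=\{t\}$, where $t$ is $-1$ exactly on its nodes. As $\tanh(2/\Delta)\ge1/\Delta$, Lemma 7 with $\alpha=s_x$ and $\beta=s_y$ gives $T(x,y|Z)\ge2(2e\Delta)^{-n}$. Now apply Proposition 2. $\square$

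**6. Exponential weakness below the threshold.** We now show that Theorem 8 fails if even one value is removed. Fix $\Delta\ge3$ and $2\le k<2^{\Delta-1}$, and put
$$w=\Delta-1,\qquad\eta=1-\frac{\log k}{w}\in(0,1),\qquad N=\lceil2/\eta\rceil.$$
We build a graph with many routes between two terminals, such that an average route carries less than one bit. We then show that dependence decays exponentially along a chain of these graphs. Strict positivity is not assumed in this section. Conditional distributions given events of probability zero are chosen arbitrarily.

DEFINITION. A *block* has an *entry* $a$, an *exit* $b$, nodes $y_{ij}$, *hubs* $v_i$ and nodes $c_i$, where $1\le i\le N$ and $1\le j\le w$. Its edges are those of the $w$ paths $a,y_{1j},\dots,y_{Nj}$, those of the path $c_1,\dots,c_N,b$, and those joining each $v_i$ to $y_{i1},\dots,y_{iw}$ and to $c_i$.

Let $V$ be the set of hubs, and let $Y_i=\{y_{i1},\dots,y_{iw}\}$, $Y_{>i}=\bigcup_{l>i}Y_l$ and $Y=\bigcup_iY_i$. A *route* is a pair $q=(i,j)$. Put $y_q=y_{ij}$ and
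$$Z_q=(V\setminus\{v_i\})\cup Y_{>i}\cup(Y_i\setminus\{y_q\}).$$
The following facts are read directly from the graph.

(R1) The path $a,y_{1j},\dots,y_{ij},v_i,c_i,\dots,c_N,b$ avoids $Z_q$.

(R2) $Z_q\cup\{y_q\}$ separates $a$ from $b$.

(R3) $\{a\}\cup V\cup Y_{>i}\cup\{y_{il}:l<j\}$ separates $y_q$ from $\{b\}\cup\{y_{il}:l>j\}$.

The next lemma says that the $w$ routes through a hub share the $\log k$ bits of that hub. Its reference distributions are mixtures, as in universal coding.

LEMMA 10. *Let $P$ be a model of a block with at most $k$ values per node. There are distributions $r_q(\cdot|z)$ on the values of $y_q$, one for each route $q$ and each value $z$ of $Z_q$, such that, for every value of $a$ of positive probability,*
$$\frac1{Nw}\sum_q\mathbb E\Bigl[\mathrm{KL}\bigl(P(y_q=\cdot\,|a,Z_q,b)\,\big\|\,r_q(\cdot|Z_q)\bigr)\Bigm|a\Bigr]\le1-\frac\eta2.\tag{6}$$

PROOF. Let $R(Y|V)$ be the unweighted average of $P(Y|a,V)$ over the values of $a$, and factor it as $\prod_iR(Y_i|V,Y_{>i})$. Let $R_i(Y_i\mid V\setminus\{v_i\},Y_{>i})$ be the unweighted average of the $i$th factor over the values of $v_i$. For $q=(i,j)$, let $r_q$ be the conditional distribution of $y_{ij}$ given $y_{i1},\dots,y_{i,j-1}$ under $R_i$. All the variables on which $r_q$ is conditioned belong to $Z_q$. Each of the $N+1$ averages has at most $k$ terms, so
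$$\prod_qr_q(y_q|Z_q)=\prod_iR_i\ge k^{-N}R(Y|V)\ge k^{-N-1}P(Y|a,V).\tag{7}$$

By the convexity of relative entropy, conditioning $P$ on $v_i$ as well does not decrease the expectation in (6). By (R3),
$$P(y_q|a,Z_q,v_i,b)=P(y_q|a,V,Y_{>i},y_{i1},\dots,y_{i,j-1}),$$
and the product of the right sides over all $q$ is $P(Y|a,V)$. Hence, by (7), the sum in (6) is at most
$$\mathbb E\Bigl[\log\frac{P(Y|a,V)}{\prod_qr_q(y_q|Z_q)}\Bigm|a\Bigr]\le(N+1)\log k.$$
Finally, $(N+1)\log k/(Nw)=(1+1/N)(1-\eta)\le1-\eta/2$. $\square$

The role of one bit is explained by the following standard estimate. For distributions $p$ and $p'$, write $\rho(p,p')=\sum_y\sqrt{p(y)p'(y)}\in[0,1]$.

LEMMA 11. *For all distributions $p$, $p'$ and $r$ on a finite set,*
$$\rho(p,p')\ge1-\tfrac12\bigl(\min\{2,\mathrm{KL}(p\|r)\}+\min\{2,\mathrm{KL}(p'\|r)\}\bigr).$$

PROOF. If either minimum equals 2, the right side is at most 0. Otherwise, let $\bar p=(p+p')/2$. The binary entropy function satisfies $h(t)\le2\sqrt{t(1-t)}$ [Lin (1991)]. Therefore
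$$\tfrac12\bigl(\mathrm{KL}(p\|r)+\mathrm{KL}(p'\|r)\bigr)=\mathrm{KL}(\bar p\|r)+1-\sum_y\bar p(y)\,h\Bigl(\frac{p(y)}{2\bar p(y)}\Bigr)\ge1-\rho(p,p').\quad\square$$

Now let $G_m$ be a chain of $m$ blocks, in which block $s$ has entry $a_{s-1}$ and exit $a_s$. The hubs and the nodes $a_s$ have degree at most $w+1=\Delta$, and all other nodes have degree at most 3. The marginal of a model of $G_m$ on any block is a model of that block.

Choose a route $q_s$ in each block. Write $Z_s$ and $y_s$ for the corresponding set and node, and let $Z=\bigcup_sZ_s$. By (R1), $Z$ does not separate $a_0$ from $a_m$.

Given a model $P$ of $G_m$, let $(a'_0,\dots,a'_m)$ be a copy of $(a_0,\dots,a_m)$ drawn independently given $Z$, and put
$$\rho_s=\rho\bigl(P(y_s=\cdot\,|a_{s-1},Z_s,a_s),\ P(y_s=\cdot\,|a'_{s-1},Z_s,a'_s)\bigr).$$
Comparing two copies is in the spirit of the disagreement method of van den Berg (1993). We carry out the comparison with $2\times2$ minors.

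LEMMA 12. $\;T(a_0,a_m|Z)\le2\,\mathbb E\prod_{s=1}^m(1-\rho_s^2)$.

PROOF. For a matrix $M$, define a matrix indexed by ordered pairs,
$$\Lambda_M(aa',bb')=M(a,b)M(a',b')-M(a,b')M(a',b),$$
and let $\Lambda^+_M$ be its entrywise positive part. The Cauchy–Binet formula expresses $\Lambda_{MM'}$ as a sum over unordered intermediate pairs. Ordering each pair so that its first minor is nonnegative gives $\Lambda_{MM'}=\Lambda^+_M\Lambda_{M'}$. Hence, entrywise,
$$\Lambda^+_{MM'}\le\Lambda^+_M\Lambda^+_{M'}.\tag{8}$$

Fix a value $z=(z_1,\dots,z_m)$ of $Z$ with $P(z)>0$. Let
$$M_s(a,b)=P(Z_s=z_s,\ a_s=b\mid a_{s-1}=a),$$
where $a$ and $b$ range over values of positive probability, and let $M=M_1\cdots M_m$. Since each $a_s$ separates the earlier blocks from the later ones,
$$P(a_0,\dots,a_m,z)=P(a_0)\prod_sM_s(a_{s-1},a_s).\tag{9}$$
So, for values $a$ of $a_0$ and $b$ of $a_m$,
$$P(a,b,z)P(z)-P(a,z)P(b,z)=\sum_{a',b'}P(a)P(a')\Lambda_M(aa',bb').$$
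Exchanging $b$ and $b'$ changes the sign of $\Lambda_M$. It follows that
$$T(a_0,a_m|Z)\le2\sum_z\frac1{P(z)}\sum_{a,a',b,b'}P(a)P(a')\Lambda^+_M(aa',bb').\tag{10}$$

Next consider a single block. By (R2), $M_s(a,b)=\sum_yA(a,y)B(y,b)$, where $A(a,y)=P(z_s,y|a)$, $B(y,b)=P(b|z_s,y)$ and $y$ ranges over the values of $y_s$. When $M_s(a,b)M_s(a',b')>0$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}M_s(a,b')M_s(a',b)&\ge\Bigl(\sum_y\sqrt{A(a,y)B(y,b)A(a',y)B(y,b')}\Bigr)^2\\&=M_s(a,b)M_s(a',b')\,\rho_s^2,\end{aligned}$$
with $\rho_s$ evaluated at $a,a',z_s,b,b'$. Consequently,
$$\Lambda^+_{M_s}(aa',bb')\le M_s(a,b)M_s(a',b')(1-\rho_s^2).\tag{11}$$
When $M_s(a,b)M_s(a',b')=0$, both sides of (11) vanish.

Insert (8) and (11) into (10). By (9), the coefficient of $2\prod_s(1-\rho_s^2)$ becomes
$$P(a_0,\dots,a_m,z)\,P(a'_0,\dots,a'_m,z)/P(z),$$
which is the joint distribution of $Z$ and the two copies. $\square$

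THEOREM 13. *Let $\Delta\ge3$, $2\le k<2^{\Delta-1}$ and $\eta=1-\log k/(\Delta-1)$. For every $n\ge2$ there is a graph with $n$ nodes and degrees at most $\Delta$ such that each of its models with at most $k$ values per node has strength at most*
$$4k\exp\Bigl(-\frac{\eta^3n}{320\Delta}\Bigr).$$

PROOF. Apart from its exit, a block has $n_0=N(\Delta+1)+1$ nodes. Since $N\le3/\eta$ and $\Delta\ge3$, we have $n_0\le5\Delta/\eta$. Let
$$m=\lfloor(n-1)/n_0\rfloor\ge\frac n{n_0}-1\ge\frac{\eta n}{5\Delta}-1.\tag{12}$$
If $m=0$, the stated bound exceeds $\log k$, and a graph with a single edge suffices. Otherwise, take $G_m$, add isolated nodes to reach $n$, and let $P$ be a model of this graph with at most $k$ values per node.

Choose the routes $q_1,\dots,q_m$ uniformly, independently of each other and of the variables of $P$. With the distributions that Lemma 10 provides for block $s$, define
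$$\xi_s=\min\Bigl\{2,\ \mathrm{KL}\bigl(P(y_s=\cdot\,|a_{s-1},Z_s,a_s)\,\big\|\,r_{q_s}(\cdot|Z_s)\bigr)\Bigr\}.$$
Define $\xi'_s$ in the same way from the second copy. The sequences $(\xi_s)$ and $(\xi'_s)$ have the same distribution.

Put $\delta=\eta/4$. Condition on $a_0$ and on the routes and variables of the first $s-1$ blocks. This determines $\xi_1,\dots,\xi_{s-1}$, and the conditional distribution of block $s$ depends only on $a_{s-1}$. By Lemma 10, the conditional mean of $\xi_s$ is therefore at most $1-2\delta$. As $0\le\xi_s\le2$, the martingale form of Hoeffding's (1963) inequality gives
$$\Pr\Bigl(\sum_s\xi_s\ge(1-\delta)m\Bigr)\le e^{-\delta^2m/2},$$
and likewise for $\sum_s\xi'_s$.

If both sums are below $(1-\delta)m$, Lemma 11 yields $\sum_s\rho_s\ge\delta m$. Then $\sum_s\rho_s^2\ge\delta^2m$, and so $\prod_s(1-\rho_s^2)\le e^{-\delta^2m}$. Averaging Lemma 12 over the routes, we conclude that some choice of routes satisfies
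$$T(a_0,a_m|Z)\le2\bigl(2e^{-\delta^2m/2}+e^{-\delta^2m}\bigr)\le6e^{-\eta^2m/32}.$$
By Proposition 2 and (12),
$$\mathrm{MI}(a_0,a_m|Z)\le\frac{\sqrt6\,k}{\ln2}\,e^{1/64}\exp\Bigl(-\frac{\eta^3n}{320\Delta}\Bigr).$$
The factor before the last exponential is less than $4k$, and $Z$ does not separate $a_0$ from $a_m$. $\square$

**7. Summary.** For each graph, take the supremum of the strengths of its models with $k$ values per node. Let $\lambda(n,\Delta,k)$ be the least such supremum over all graphs with $n$ nodes and degrees at most $\Delta$. The theorem of Geiger and Pearl says that $\lambda(n,\Delta,k)>0$ for large $k$, and its later refinements say so for all $k\ge2$. Corollary 5, Proposition 9 and Theorems 6, 8 and 13, together with Proposition 1(b), give the following.

THEOREM 14. *Let $3\le\Delta<n$ and $k\ge2$. Then $\lambda(n,\Delta,k)$ satisfies the bounds of Table 1. The lower bounds are achieved by strictly positive perfect models, and the upper bounds hold without any positivity assumption. In particular, for fixed $\Delta$ and $k$, the quantity $\lambda(n,\Delta,k)$ is bounded below by an inverse polynomial in $n$ if and only if $k\ge2^{\Delta-1}$.*

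TABLE 1
*Bounds on $\lambda(n,\Delta,k)$, where $\eta=1-\log k/(\Delta-1)$*

| Domain size | Lower bound | Upper bound | Order for fixed $\Delta,k$ |
|---|---|---|---|
| $k>2^{\Delta-1}$ | $\log k/(400\Delta n^2)$ | $250\log k/(\Delta n^2)$ | $\Theta(n^{-2})$ |
| $k=2^{\Delta-1}$ | $(7\Delta n)^{-8}$ | $250/n^2$ | $n^{-\Theta(1)}$ |
| $k<2^{\Delta-1}$ | $(6\Delta)^{-2n}$ | $4k\exp(-\eta^3n/(320\Delta))$ | $e^{-\Theta(n)}$ |

By Proposition 2, the threshold is the same if dependence is measured by $T$ instead of mutual information. We have not determined the exact power of $n$ at $k=2^{\Delta-1}$, or the exact exponential rate below the threshold.
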